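# Minimax Exponents for Deconvolving Densities with Finitely Many Singularities under Normal Error of Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When an ordinary smooth variate is observed with Normal error of unknown variance, the known nonparametric rates are powers of $\ln n$. We obtain polynomial rates, with exact exponents, for densities that have finitely many separated power singularities and are otherwise very regular. Specifically, the characteristic function must have an expansion at infinity whose $k$th coefficient and remainder constant are at most $A^{k+1}(k!)^s$, with $s<1/2$. Finite mixtures of shifted Laplace densities and bounded Gamma densities qualify.

Group together the singularities whose orders differ by integers, and let $\gamma(N)=(1-s)/(N+1-2s)$. The minimax rate for the error variance is $n^{-\gamma(N)+o(1)}$, where $N$ is the size of the *smallest* group. If all orders are at least $3/2$, the minimax $L_2$ rate for the density has the same form, with $N$ the size of the *largest* group. Knowing the variance would not improve this exponent. The results also hold for residuals from a root-$n$ consistent regression.

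**Keywords:** Composed Error, Ordinary Smooth, Minimax Rate, Singularity.

**JEL Classification:** C14, C21.

## 1 Introduction

Many econometric models contain a composed error $\varepsilon=u+v$, in which $u$ is of economic interest and $v$ is independent noise. With a panel, both distributions can be recovered (Horowitz and Markatou, 1996). With one cross section, it is customary to take $v$ to be Normal, and its variance $\sigma^2$ must then be estimated along with the density $f_u$. Meister (2006) does so by requiring $u$ to be *ordinary smooth*, meaning that its characteristic function satisfies

$$C_1|t|^{-\delta}\le |h_u(t)|\le C_2|t|^{-\delta}\quad\text{for large }|t|. \tag{1}$$

Horrace and Parmeter (2008) carry this method over to regression residuals. Their bound on the mean integrated squared error is never better than $(\ln n)^{-2}$, and the variance estimate in their simulations is frequently zero.

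Are the densities that motivate (1), such as the Laplace and the Gamma, really so hard to recover without a parametric model? Their characteristic functions decay slowly because of isolated singular points, and away from those points the densities are very regular. Condition (1) makes no use of this.

This paper finds the minimax exponents in infinite dimensional classes of such densities. The number, positions and orders of the singularities are unknown, as is $\sigma^2$. We assume that the singularities are separated and of nonvanishing size, and we measure the remaining regularity by an index $s<1/2$. The rates are then polynomial, and they depend on the singularities in an unexpected way. Two singularities interfere with each other exactly when their orders differ by an integer. A group of $N$ interfering singularities can be resolved to accuracy $n^{-\gamma(N)+o(1)}$, where

$$\gamma(N)=\frac{1-s}{N+1-2s}. \tag{2}$$

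The variance can be learned from the easiest group, while the density requires all of them. With $s=0$, for example, one Laplace-type kink gives the variance exponent $1/2$. A second kink lowers it to $1/3$, however far apart the two are. Adding a third singularity, of order $5/2$, restores it to $1/2$.

For piecewise smooth densities of bounded support we obtain the same upper bounds for every $s<1$, and we show that they are sharp when the singularities are jumps. Within our classes we also treat three problems that Horrace and Parmeter leave open: a positive variance estimate, conditional expectations, and tests of parametric densities.

Section 2 reviews earlier work. Section 3 gives the assumptions, the estimator, and the matching upper and lower bounds. Section 4 contains further properties of the estimator, and Section 5 concludes. Proofs are in the Appendix.

## 2 Normal deconvolution – what is known

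Carroll and Hall (1988) and Fan (1991) show that Normal error forces logarithmic rates over classes of finite smoothness, even when its variance is known. The unknown variance problem is studied by Matias (2002), Butucea and Matias (2005) and Meister (2006), again with logarithmic rates. Schwarz and Van Bellegem (2010) obtain consistency from a support condition. Kneip, Simar and Van Keilegom (2015) estimate a frontier and the noise variance at powers of $\ln n$. Recently, Kim and Sen (2026) show that $\ln\ln n/\ln n$ is the minimax rate for the variance of the Normal component, under moment conditions and a polynomial lower bound like that in (1). Our classes impose more regularity, so these lower bounds do not apply to them.

Polynomial rates are known in two other settings. One is a supersmooth target with known noise (Pensky and Vidakovic, 1999; Lacour, 2006; Kim and Sen, 2026). The other is a finitely supported target, for which the variance may be unknown (Wu and Yang, 2020). Neither setting contains an ordinary smooth density.

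Several of our tools are borrowed. Lemma 3.1 is a stability bound for Richardson extrapolation (Sidi, 2003). Lemma 3.2 comes from Hermite interpolation, as used in the Hermite–Padé approximation of exponentials (Nikishin and Sorokin, 1991). Reading singularities from expansions of Fourier data is the approach of Eckhoff (1995) and Batenkov and Yomdin (2012). Selecting a model from a neighborhood of the data follows Donoho (1988). Our lower bound uses moment matching and Hermite expansions, as in Cai and Low (2011) and Wu and Yang (2020). To our knowledge, the exponent (2) and the grouping of singularities that governs it are new.

## 3 The convolution problem and its rates

We observe $(y_l,x_l)$ from

$$y_l=m(x_l;\beta)+\varepsilon_l,\qquad \varepsilon_l=u_l+v_l,\qquad l=1,\dots,n.$$

Any intercept is assigned to $u$. In a stochastic frontier model, the endpoint of the support of $u$ is therefore the level of the frontier. Fix $s\in[0,1)$ and an integer $A\ge2$.

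**Assumption 3.1** *The triples $(x_l,u_l,v_l)$ are i.i.d. with mutually independent components. The noise is $N(0,\sigma^2)$ with $1/A\le\sigma^2\le A$. The variate $u$ has a density, and $Eu^2\le A$.*

**Assumption 3.2** *For some $1\le J\le A$ there are positions $a_j\in[-A,A]$, orders $\delta_j\in[1,A]$ and complex numbers $c_{jk}$, with $|c_{j0}|\ge1/A$ and $|c_{jk}|\le A^{k+1}(k!)^s$, such that for all $K\ge0$ and $t\ge1$,*

$$\Big|h_u(t)-\sum_{j=1}^J e^{ia_jt}t^{-\delta_j}P_{jK}(t)\Big|\le A^{K+1}(K!)^s\,t^{-K-1},\qquad P_{jK}(t)=\sum_{k=0}^{K-1}c_{jk}t^{-k}. \tag{3}$$

**Assumption 3.3** *If $j\ne j'$, then either $\delta_j-\delta_{j'}$ is at distance at least $1/A$ from the integers, or it is an integer and $|a_j-a_{j'}|\ge1/A$.*

Let $\theta$ collect $\sigma^2$, $f_u$ and the terms of the expansion, and let $\Theta(s,A)$ be the set of all such $\theta$. These sets increase with $s$ and $A$. We call $(a_j,\delta_j)$ a *singularity*. A jump has order 1 and a kink has order 2.

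The Gamma density $g_\delta$ of shape $\delta\ge1$ has characteristic function $(1-it)^{-\delta}=t^{-\delta}(t^{-1}-i)^{-\delta}$. Taylor's theorem in $1/t$ gives (3) with $s=0$. The same argument covers the Laplace, the twice convolved Laplace, and arbitrary scale mixtures of any one of these over a compact range of positive scales. Finite mixtures of their translates qualify after like terms are collected.

A second source of examples is a density that is infinitely differentiable off finitely many points $a_j$, with

$$\int|f_u^{(k)}(z)|\,dz\le A^{k+1}(k!)^s,\qquad k\ge0. \tag{4}$$

Write $[f]_j$ for the jump of $f$ at $a_j$. Integration by parts gives

$$h_u(t)=\sum_j e^{ia_jt}\sum_{k<K}[f_u^{(k)}]_j\,(i/t)^{k+1}+(i/t)^K\int e^{itz}f_u^{(K)}(z)\,dz. \tag{5}$$

If some derivative jumps at each $a_j$, this yields (3) with integer orders and a larger $A$. A bounded piece satisfies (4), for some $A$, if it extends to an entire function of order below $1/(1-s)$. Let $\Theta^b(s,A)$ consist of the members of $\Theta(s,A)$ that vanish outside $[-A,A]$, satisfy (4), and have the expansion given by (5).

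Throughout this section, $\Theta$ is either

$$\Theta(s,A)\ \text{ with } s<1/2,\qquad\text{or}\qquad\Theta^b(s,A)\ \text{ with } s<1.$$

**Assumption 3.4** *The residuals satisfy $n^{-1}\sum_l|\hat\varepsilon_l-\varepsilon_l|=O_p(n^{-1/2})$, uniformly over the parameter class.*

For example, this holds for least squares slopes in a linear model whose regressors have a finite nonsingular covariance matrix.

To define the estimator, put

$$L=\ln n,\qquad \epsilon_n=\frac{L^2}{\sqrt n},\qquad h_\theta(t)=e^{-\sigma^2t^2/2}h_u(t),\qquad \hat h(t)=\frac1n\sum_le^{it\hat\varepsilon_l}.$$

Say that $\theta$ *fits* if

$$\sup_{0\le t\le L}|\hat h(t)-h_\theta(t)|\le\epsilon_n. \tag{6}$$

Take a sequence in $\Theta$ whose functions $h_\theta$ are dense, in this norm, among those of $\Theta$. Our estimator $\hat\theta$ is the first member that fits, or the first member if none fits. By construction, $\hat f_u$ is a density and $\hat\sigma^2>0$.

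Partition the singularities into *groups* according to the fractional part of their order, and let $N_j$ be the size of the group containing $j$. With $\gamma$ as in (2), define

$$N_*=\min_jN_j,\qquad \Gamma=\min_j\ \gamma(N_j)\min\{2,\,2\delta_j-1\}.$$

When all orders are at least $3/2$, this gives $\Gamma=2\gamma(\max_jN_j)$.

Three lemmas lead to the upper bound. In the first two, $C$ depends only on $A$.

**Lemma 3.1** *Let $M\ge1$ be an integer, and let $\Lambda$ be a union of at most $2A$ sets of the form $\{b+m:m\in\mathbb Z,\ |m|\le M\}$ with $|b|\le A$. If $g(z)=\sum_{\mu\in\Lambda}g_\mu z^\mu$, then for each $\mu\in\Lambda$,*

$$|g_\mu|\prod_{\nu\in\Lambda:\ 0<|\nu-\mu|<1}|\nu-\mu|\ \le\ C^M\sup_{1\le z\le2}|g(z)|.$$

This lemma separates one group from another at a cost of only $n^{o(1)}$. The next separates the members of a single group.

**Lemma 3.2** *Let $a_1,\dots,a_N\in[-A,A]$ be at least $1/A$ apart, with $N\le A$. Let $F(t)=\sum_je^{ia_jt}Q_j(t)$, where the $Q_j$ are polynomials of degree less than $K$. Then*

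$$\max_{j,k}|Q_j^{(k)}(0)|\le C^K\max_{0\le l<NK}|F^{(l)}(0)|.$$

Together they show that nearby error distributions have nearby decompositions.

**Lemma 3.3** *Let $\zeta>0$ and $n\ge n_0(s,A,\zeta)$. Suppose that $\theta,\tilde\theta\in\Theta$ satisfy $\sup_{[0,L]}|h_\theta-h_{\tilde\theta}|\le2\epsilon_n$. Then $\tilde J=J$ and, after relabeling,*

$$\begin{aligned}|\tilde\sigma^2-\sigma^2|&\le n^{-\gamma(N_*)+\zeta},&\qquad \|\tilde f_u-f_u\|_{L_2}^2&\le n^{-\Gamma+\zeta},\\ |\tilde a_j-a_j|&\le n^{-\gamma(N_j)+\zeta},& |\tilde\delta_j-\delta_j|&\le n^{-1/2+\zeta}.\end{aligned} \tag{7}$$

**Theorem 3.1** *Under Assumptions 3.1–3.4, for every $\zeta>0$, the conclusions of Lemma 3.3 hold for $\tilde\theta=\hat\theta$ with probability tending to one, uniformly over $\theta\in\Theta$.*

The next theorem shows that the exponents are sharp for each arrangement of the singularities.

**Theorem 3.2** *Let $s<1/2$. Fix pairs $(a_j,\delta_j)$, $j\le J$, with $\delta_j\ge1$ and with distinct positions within each group. Let $A$ be sufficiently large and $\zeta>0$. Consider any one of the events*

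$$|\hat\sigma^2-\sigma^2|>n^{-\gamma(N_*)-\zeta},\qquad |\hat a_j-a_j|>n^{-\gamma(N_j)-\zeta},\qquad \|\hat f_u-f_u\|_{L_2}^2>n^{-\Gamma-\zeta}.$$

*There are $\theta_{0n},\theta_{1n}\in\Theta(s,A)$, with the given orders and with positions tending to the given ones, such that for every estimator the event has probability at least $1/2-o(1)$ under one of them. This remains true if $\beta$ is known. Both densities can be taken to satisfy (1) with fixed constants. For the last two events, both variances can be taken equal to one.*

*If $J\ge2$ and every $\delta_j=1$, the same statements, apart from the one about (1), hold in $\Theta^b(s,A)$ for every $s<1$.*

In particular, ignorance of the variance does not change the minimax exponent for the density. Table 1 gives examples. Each row refers to the nonparametric class that shares the singularities of the named density.

**Table 1.** Minimax rates, up to factors $n^{o(1)}$. The last row is for $\Theta^b(1/2,A)$, and the others are for $\Theta(0,A)$.

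| Example | Orders | Error in $\sigma^2$ | Integrated squared error |
|---|---|---|---|
| Twice convolved Laplace | $4$ | $n^{-1/2}$ | $n^{-1}$ |
| Mixture of two shifted Laplaces | $2,2$ | $n^{-1/3}$ | $n^{-2/3}$ |
| Mixture of $J$ shifted Laplaces | $2,\dots,2$ | $n^{-1/(J+1)}$ | $n^{-2/(J+1)}$ |
| Mixture of a Laplace and $g_{5/2}$ | $2,\,5/2$ | $n^{-1/2}$ | $n^{-1}$ |
| Mixture of two shifted Laplaces and $g_{5/2}$ | $2,2,\,5/2$ | $n^{-1/2}$ | $n^{-2/3}$ |
| Normal truncated on both sides | $1,1$ | $n^{-1/4}$ | $n^{-1/4}$ |

The exponent has a simple informal explanation. The $N$ points of a group enclose $N-1$ intervals. On each we may add a polynomial of degree $K$ and height about $(K!)^{s-1}$ without leaving the class. Its coefficients can cancel about $(N-1)K$ moments, and Normal noise then damps the perturbation by about $(K!)^{-(N-1)/2}$. Setting the damped height equal to $n^{-1/2}$ gives (2). Points from different groups cannot be used together in this way, because a fractional power that starts at one cannot be switched off at the other.

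## 4 Further properties of the estimator

The estimator uses $s$ and $A$, but no other information about the singularities. Even these two constants can be dispensed with.

**Corollary 4.1** *Suppose that Assumption 3.4 holds on each class. There is a single estimator for which Theorem 3.1 holds on every $\Theta(s,A)$ with $s<1/2$.*

Applied work often centers on $E[u\mid\varepsilon]$, the basis of the efficiency score of Jondrow et al. (1982), or on the adequacy of a parametric density.

**Corollary 4.2** *In the setting of Theorem 3.1, the following hold for each $\zeta>0$, with probability tending to one uniformly over $\Theta$.*

*(a) For all $z$ with $f_\varepsilon(z)\ge1/\ln n$,*

$$\big|E_{\hat\theta}[u\mid\varepsilon=z]-E_\theta[u\mid\varepsilon=z]\big|\le n^{-\gamma(N_*)+\zeta}.$$

*(b) Let $\Theta_0\subset\Theta$ be a null family, and reject it when none of its members satisfies (6). The test accepts if $\theta\in\Theta_0$. It rejects if the squared $L_2$ distance from $f_u$ to every null density exceeds $n^{-\Gamma+\zeta}$.*

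The half Normal and the Normal truncated on one side satisfy (4) with $s=1/2$ and have unbounded support, so Theorem 3.1 does not cover them. At this boundary we obtain a polynomial rate, but we do not determine its exponent.

**Proposition 4.1** *Define $\hat\theta$ on $\Theta(1/2,A)$, and let Assumption 3.4 hold. There is $c(A)>0$ such that, with probability tending to one uniformly over this class, $\hat J=J$ and all four errors in (7) are at most $n^{-c(A)}$.*

These results are asymptotic. The $o(1)$ terms in our exponents vanish very slowly, and (6) defines an estimator without supplying an efficient algorithm. We make no claim about performance in small samples.

## 5 Conclusions

A single cross section can separate an ordinary smooth density from Normal noise of unknown variance at a polynomial rate, provided that its characteristic function has the expansion (3) with $s\le1/2$ and separated singularities. For $s<1/2$, the minimax exponents are found by counting singularities whose orders agree modulo one.

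Natural next questions are the exponent at $s=1/2$, the transition that occurs as two orders approach an integer difference, and a practical method for computing the fit.

## Appendix: Proofs of Lemmas and Theorems

Positive constants $c$ and $C$ may change from line to line. We write $X\preceq Y$ if $|X|\le n^{o(1)}Y$, uniformly over the parameters and arguments under consideration.

### Proof of Lemma 3.1

Let $\rho=2^{1/|\Lambda|}$ and $(Sg)(z)=g(\rho z)$. Apply $\prod_{\nu\ne\mu}(S-\rho^\nu)$ to $g$ and evaluate at $z=1$. This uses only values of $g$ on $[1,2]$ and removes every power except $z^\mu$. Since $2^{-A}\le\rho^\nu\le2^A$,

$$|g_\mu|\prod_{\nu\ne\mu}|\rho^\mu-\rho^\nu|\le C^M\sup_{[1,2]}|g|.$$

Also, $|\rho^\mu-\rho^\nu|\ge|\mu-\nu|/(CM)$. For each integer $m\ge0$, at most $4A$ exponents satisfy $m\le|\nu-\mu|<m+1$. Hence the product of $|\nu-\mu|/M$ over $|\nu-\mu|\ge1$ is at least $(M!/M^M)^{4A}\ge e^{-4AM}$. The remaining factors give the product in the statement, times at least $M^{-4A}$. ∎

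### Proof of Lemma 3.2

Write $z_j=ia_j$ and $Q_j(t)=\sum_kq_{jk}t^k$. Because $t^ke^{zt}=\partial_z^ke^{zt}$, every polynomial $\pi(z)=\sum_l\pi_lz^l$ satisfies

$$\sum_l\pi_lF^{(l)}(0)=\sum_{j,k}q_{jk}\pi^{(k)}(z_j).$$

Fix $j$ and $k<K$. Let $V(z)=\prod_{j'\ne j}(z-z_{j'})^K$, and let $Y$ be the Taylor polynomial of $1/V$ at $z_j$ of degree $K-1-k$. The polynomial $\pi=(z-z_j)^kVY$ has degree less than $NK$. It vanishes to order $K$ at the other nodes, and it equals $(z-z_j)^k+O((z-z_j)^K)$ near $z_j$. The right side above is therefore $k!\,q_{jk}=Q_j^{(k)}(0)$.

Cauchy's inequality on $|z-z_j|=1/(2A)$ bounds the Taylor coefficients of $Y$ by $C^K$. Thus $\sum_l|\pi_l|\le C^K$, which proves the lemma. ∎

### Proof of Lemma 3.3

We first treat $\Theta(s,A)$ with $s<1/2$. The two parameters will turn out to have the same group sizes and nearly the same orders, so by symmetry we may assume $\Delta=\tilde\sigma^2-\sigma^2\ge0$. Fix $\omega\in(s,1/2)$ and set

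$$T=L^\omega,\qquad M=\lceil L/\sqrt{\ln L}\,\rceil,\qquad\kappa=1/2.$$

Then $C^M$ and $e^{CT^2}$ are $n^{o(1)}$, while $L^{-cM}$ is eventually smaller than any fixed power of $1/n$. The hypothesis gives

$$h_u(t)-e^{-\Delta t^2/2}\tilde h_u(t)\preceq n^{-\kappa},\qquad 0\le t\le2T. \tag{8}$$

For $t\ge T$, the remainder in (3) after $M$ terms is at most $n^{-\kappa}/t$. Since $AM^s/T\le1/2$ for large $n$, a geometric series gives

$$|P_{jM}(t)-P_{jk}(t)|\le2A^{k+1}(k!)^s|t|^{-k},\qquad t\in\mathbb C,\ |t|\ge T,\ 0\le k\le M. \tag{9}$$

**Step 1: separating the groups.** For a group $G$ of $\theta$, let $\delta_G$ be its smallest order, put $k_j=\delta_j-\delta_G$, and define

$$E_G(t)=\sum_{j\in G}e^{ia_jt}t^{-k_j}P_{jM}(t).$$

For a group $\tilde G$ of $\tilde\theta$, define $\tilde E_{\tilde G}$ in the same way, with the additional factor $e^{-\Delta t^2/2}$. By (8),

$$\sum_Gt^{-\delta_G}E_G(t)-\sum_{\tilde G}t^{-\tilde\delta_{\tilde G}}\tilde E_{\tilde G}(t)\preceq n^{-\kappa},\qquad T\le t\le2T. \tag{10}$$

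Each $E_G$ and $\tilde E_{\tilde G}$ is holomorphic apart from a pole at zero of order less than $2M$, and is bounded by $C^M$ on $|t|=\sqrt M$. Deleting the powers above $2M$ from its Laurent series therefore changes it by at most $C^M(T/\sqrt M)^{2M}\le1/n$ on $T\le|t|\le2T$. After this deletion and the substitution $t=Tz$, Lemma 3.1 applies to (10), with $3M$ in place of $M$.

On $[T,2T]$ we have $E_G(t)=\sum_{j\in G:\,k_j=0}c_{j0}e^{ia_jt}+o(1)$. The mean square of this sum is $\sum|c_{j0}|^2+o(1)$, so

$$\sup_{[T,2T]}|E_G|\ge c. \tag{11}$$

Call $G$ and $\tilde G$ partners if $\delta_G-\tilde\delta_{\tilde G}=m+\eta$, with $m$ an integer and $|\eta|<1/(3A)$. By Assumption 3.3, a group has at most one partner. If $G$ had none, Lemma 3.1 would give $E_G\preceq n^{-\kappa}$ on $[T,2T]$, contrary to (11). Thus every $G$ has a partner.

If $\eta\ne0$, the product in Lemma 3.1 is at least $c|\eta|$ for each exponent belonging to $G$. Hence $\eta E_G\preceq n^{-\kappa}$, and (11) gives

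$$\eta\preceq n^{-\kappa}. \tag{12}$$

We may therefore replace $t^\eta$ by 1 in (10), for every pair of partners. All distinct exponents are then at least $1/(3A)$ apart. A second application of Lemma 3.1 gives

$$D(t):=E_G(t)-t^m\tilde E_{\tilde G}(t)\preceq n^{-\kappa},\qquad t\in\mathbb C,\ T\le|t|\le2T. \tag{13}$$

It also gives $\tilde E_{\tilde G}\preceq n^{-\kappa}$ on $[T,2T]$ for any $\tilde G$ without a partner.

**Step 2: matching the positions.** Fix a pair of partners and an integer $q>2A$. Constants in this step may depend on $q$. For $j\in\tilde G$, the number $\tilde k_j=\tilde\delta_j-\delta_G+\eta$ is an integer of modulus at most $A$. Put

$$p_j=t^{-A-k_j}P_{jq},\qquad\tilde p_j=e^{-\Delta t^2/2}t^{-A-\tilde k_j}\tilde P_{jq}.$$

By (9) and (13),

$$\sum_{j\in G}e^{ia_jt}p_j(t)-\sum_{j\in\tilde G}e^{i\tilde a_jt}\tilde p_j(t)=O(T^{-q}),\qquad T\le t\le2T. \tag{14}$$

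On this interval $|p_j|\ge cT^{-2A}$, and the $l$th derivatives of $p_j$ and $\tilde p_j$ are $O(T^{-l})$. The latter bound is uniform in $\Delta\ge0$, because $z^l\partial_z^le^{-z^2/2}$ is bounded on the real line.

Pair a position in $G$ with a position in $\tilde G$ if they are less than $1/(3A)$ apart. This divides the positions into clusters of one or two points, with different clusters at least $1/(3A)$ apart.

To isolate a cluster, multiply (14) by $\chi(t/T)$, where $\chi$ is smooth, supported in $[1,2]$ and equal to one on $[5/4,7/4]$. Then convolve with a kernel of bounded $L_1$ norm whose Fourier multiplier is one within $1/(9A)$ of that cluster and zero within $1/(9A)$ of the others. Repeated integration by parts bounds the Fourier transforms of $\chi(\cdot/T)p_j$ and $\chi(\cdot/T)\tilde p_j$ at $\xi$ by $C_lT(T|\xi|)^{-l}$, for every $l$. The convolution therefore retains the chosen terms and removes the rest, with error $O(T^{-q})$. It follows that the terms of each cluster sum to $O(T^{-q})$ on $I=[5T/4,7T/4]$.

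In particular, every $a_j$ with $j\in G$ is paired. Label its mate $\tilde a_j=a_j+\alpha_j$. Then $e^{i\alpha_jt}\tilde p_j/p_j=1+O(T^{2A-q})$ on $I$. Taking a continuous logarithm, we find complex numbers $b_k$ such that

$$-\tfrac12\Delta t^2+i\alpha_jt+(k_j-\tilde k_j)\ln t+\sum_{k=0}^{q-1}b_kt^{-k}=O(T^{2A-q}),\qquad t\in I.$$

Substitute $t=Tz$. The functions $z^2,z,\ln z,1,z^{-1},\dots,z^{1-q}$ are linearly independent on $[5/4,7/4]$. Hence $\Delta T^2$, $\alpha_jT$ and $k_j-\tilde k_j$ are all $O(T^{2A-q})$, and in particular $\tilde k_j=k_j$.

Since $\Delta T^2\to0$, we also have $|\tilde p_j|\ge cT^{-2A}$, so every position in $\tilde G$ is paired. Likewise, (11) now holds for every $\tilde E_{\tilde G}$, so every group of $\tilde\theta$ has a partner. This proves that $\tilde J=J$ and $\tilde\delta_j=\delta_j-\eta$.

Finally, since $q$ was arbitrary, there is a sequence $q_n\to\infty$, not depending on $\theta$ or $\tilde\theta$, such that

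$$|i\alpha_jt-\Delta t^2/2|\le L^{-q_n},\qquad|t|\le L. \tag{15}$$

**Step 3: separating the members of a group.** Let $N=|G|$ and set

$$\lambda=\frac{\kappa}{1-s+(N-1)(1-\omega)},\qquad K=\Big\lceil\frac{\lambda L}{\ln L}\Big\rceil,\qquad r=r_G=n^{-(1-s)\lambda}.$$

For large $n$ we have $T\le K\le M$. Also, $K^K=n^{\lambda+o(1)}$ and $r\ge n^{-\kappa}$.

Let $w_j(t)=\exp(i\alpha_jt-\Delta t^2/2)$, and let $W_j$ be the sum of the first $d=\lceil L/(q_n\ln L)\rceil$ terms of this exponential series. It is a polynomial of degree less than $2d=o(K)$. By (15), $|W_j-w_j|\le C/n$ on $|t|\le K$. Define

$$Q_j=t^{K+A-k_j}(P_{jK}-W_j\tilde P_{jK}),\qquad F=\sum_{j\in G}e^{ia_jt}Q_j.$$

The $Q_j$ are polynomials of degree less than $K_1=K+A+2d=K(1+o(1))$. By (9), and because $e^{AK}=n^{o(1)}$,

$$t^{-K-A}F(t)-D(t)\preceq K^{-(1-s)K}+n^{-1}\preceq r,\qquad|t|=K. \tag{16}$$

Let $F_l$ be the $l$th Taylor coefficient of $F$. Apply Cauchy's inequality to (16) on $|t|=K$ and to (13) on $|t|=T$. For $l<NK_1$, this gives

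$$|F_l|K^{l-K-A}\preceq r+n^{-\kappa}(K/T)^{l-K-A}\preceq r+n^{-\kappa+(N-1)(1-\omega)\lambda}=2r.$$

For these $l$ we have $l!\le C^KK^l$, so $F^{(l)}(0)\preceq rK^{K+A}$. Lemma 3.2 gives the same bound for every $Q_j^{(k)}(0)$. Summing the Taylor series of $Q_j$ on $|t|=K$ costs a factor of at most $e^K$. Consequently

$$P_{jK}(t)-w_j(t)\tilde P_{jK}(t)\preceq r,\qquad|t|=K. \tag{17}$$

**Step 4: the variance, the positions and the density.** On $|t|\ge K$ we have $\tilde P_{jK}=\tilde c_{j0}+O(1/K)$. Thus $P_{jK}/\tilde P_{jK}$ is bounded and holomorphic there, and its Laurent series has no positive powers. By (17), its difference from $w_j$ is $\preceq r$ on $|t|=K$. The coefficients of $t$ and $t^2$ in $w_j$ are $i\alpha_j$ and $-(\Delta+\alpha_j^2)/2$. Therefore, for every group,

$$\alpha_j\preceq r_G\quad(j\in G),\qquad\Delta\preceq r_G. \tag{18}$$

It follows that $w_j-1\preceq r$ on $|t|=K$. The maximum principle and (17) then give $P_{jK}-\tilde P_{jK}\preceq r$ on $|t|\ge K$.

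For real $t\ge T$, write $h_u-\tilde h_u=\sum_GH_G+O(n^{-\kappa}/t)$, where

$$H_G(t)=\sum_{j\in G}e^{ia_jt}t^{-\delta_j}\big\{P_{jM}(t)-e^{i\alpha_jt}t^\eta\tilde P_{jM}(t)\big\}.$$

By (13), (16) and (17), $D\preceq r$ on both boundary circles of the annulus $T\le|t|\le K$, and hence throughout it. With (12) and (18), this gives $t^{\delta_G}H_G\preceq r$ on $[T,K]$. For $t\ge K$, use (9), the bound on $P_{jK}-\tilde P_{jK}$, and the inequality $|1-e^{i\alpha_jt}t^\eta|\le t^{|\eta|}(|\alpha_j|+|\eta|)t$. Since the $P_{jM}$ and $\tilde P_{jM}$ are bounded, in both ranges

$$H_G(t)\preceq t^{|\eta|-\delta_G}\min\{1,r_Gt\}.$$

On $[0,T]$, (8) gives $h_u-\tilde h_u\preceq n^{-\kappa}+\Delta$. Plancherel's identity now yields

$$\|f_u-\tilde f_u\|_{L_2}^2\preceq\max_G\ r_G^{\min\{2,\,2\delta_G-1\}}. \tag{19}$$

As $\omega\uparrow1/2$, the exponent $(1-s)\lambda$ tends to $\gamma(N)$. Choosing $\omega$ close enough to $1/2$, we obtain (7) from (12), (18) and (19).

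**Bounded support.** In $\Theta^b(s,A)$ there is one group, and $\eta=0$. Take any $\omega\in(0,1/2)$ and define directly

$$D(t)=t^{\delta_G}\{h_u(t)-e^{-\Delta t^2/2}\tilde h_u(t)\},\qquad H_G=h_u-\tilde h_u.$$

The function $D$ is entire and is bounded by $C^M$ on $|t|=\sqrt M$. Thus (8), Taylor truncation and Lemma 3.1 give (13), with no use of the $M$-term expansion.

It remains to replace the three later uses of (9). Equation (14) follows from (3) with $q$ terms. Equation (16) follows from (4) and (5), since (5) now holds for complex $t$, with integral term at most $A^{K+1}(K!)^se^{A|t|}|t|^{-K}$. Each $P_{jK}$ contains at most $A$ further terms, which are $\preceq r$ on $|t|=K$. Finally, for $t\ge K$ in Step 4, use (3) with $K$ terms, whose remainder is $\preceq rt^{-A}$. The bounds on $P_{jK}$ and $\tilde P_{jK}$ for $|t|\ge K$ need only $AK^{s-1}\le1/2$. The argument therefore holds for all $s<1$. ∎

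### Proof of Theorem 3.1

Let $Z(t)=n^{-1}\sum_le^{it\varepsilon_l}-h_\theta(t)$. Then $Z(0)=0$ and $E|Z'(t)|\le\sqrt{2A/n}$, so $E\sup_{[0,L]}|Z|\le L\sqrt{2A/n}$. Replacing errors by residuals changes the empirical characteristic function on $[0,L]$ by at most $Ln^{-1}\sum_l|\hat\varepsilon_l-\varepsilon_l|$. Hence

$$\sup_{[0,L]}|\hat h-h_\theta|\le\epsilon_n/2 \tag{20}$$

with probability tending to one, uniformly. On this event $\hat\theta$ fits, and Lemma 3.3 applies. ∎

### Proof of Theorem 3.2

Constants in this proof may depend on the given positions and orders. We first show that a single group can absorb a small shift or a small change of variance, and then combine the groups.

**Step 1: a base density for one group.** Let $G$ have size $N$, smallest order $\delta_G$ and largest order $\bar\delta$. Place the origin at a position of order $\bar\delta$. Let $U$ be the uniform distribution on the convex hull of the positions, or the point mass there if $N=1$.

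Let $f_G$ be a mixture, with fixed positive weights, of $U*g_{\bar\delta}$ and the densities $g_{\delta_j}(\cdot-a_j)$, $j\in G$. Give weight $3/4$ to one of the latter that has order $\delta_G$. The characteristic function of $f_G$ is $(1-it)^{-\bar\delta}\psi(t)$, where $\psi$ is entire, $|\psi(t)|\le Ce^{C|t|}$, and

$$|\psi(t)|\ge\tfrac12|1-it|^{\bar\delta-\delta_G}\quad\text{for real }t. \tag{21}$$

Fix $\lambda>1/(N+1-2s)$ and a large constant $B$. Put

$$K=\lceil\lambda L/\ln L\rceil,\qquad r=r_G=B^{-K}(K!)^{s-1}=n^{-(1-s)\lambda+o(1)}.$$

For any $\alpha,\Delta\in[0,r]$, define real numbers $m_l$ by

$$\Psi(t)=\psi(t)\big(e^{i\alpha t-\Delta t^2/2}-1\big)=\sum_{l\ge0}m_l\frac{(it)^l}{l!}.$$

Here $m_0=0$ and $|\Psi(t)|\le Cr\exp(C|t|+r|t|^2/2)$. Cauchy's inequality, at radius $l$ and at radius $\sqrt{l/r}$ respectively, gives

$$|m_l|\le rC^l\quad(l\le1/r),\qquad m_l^2/l!\le(Cr)^l\quad(l>1/r). \tag{22}$$

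**Step 2: matching moments.** If $N=1$, set $p=0$. Otherwise, consider the real functions $p$ that vanish outside the hull and are polynomials of degree less than $K$ between successive positions. They form a space of dimension $(N-1)K$. Write $h_p$ for the Fourier transform of $p$, and $\mu_l=\int z^lp(z)\,dz$.

By (5), the function $F=t^Kh_p$ has the form required in Lemma 3.2, with

$$|Q_j^{(K-1-k)}(0)|=(K-1-k)!\,\big|[p^{(k)}]_j\big|.$$

Its derivatives at zero vanish below order $K$, and $|F^{(K+l)}(0)|=(K+l)!\,|\mu_l|/l!$. The lemma gives

$$\big|[p^{(k)}]_j\big|\le C^K\frac{K!}{(K-1-k)!}\max_{l<(N-1)K}|\mu_l|\le C^Kk!\max_{l<(N-1)K}|\mu_l|.$$

The map from $p$ to these $(N-1)K$ moments is therefore injective, and hence bijective. Choose $p$ with $\mu_l=m_l$ for $l<(N-1)K$. Since $p(z)=\sum_{j,k}[p^{(k)}]_j(z-a_j)_+^k/k!$, (22) implies that

$$\sup|p^{(k)}|\le C^Kk!\,r\le2^{-K}(k!)^s,\qquad k<K, \tag{23}$$

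when $B$ is large. Higher derivatives vanish between the positions.

Set $f_G^*=f_G+p*g_{\bar\delta}$. It integrates to one because $m_0=0$. It is nonnegative for large $n$, because $|p|\le2^{-K}$ is dominated by the weighted density of $U$.

The added Fourier transform is $h_p(t)\,t^{-\bar\delta}(t^{-1}-i)^{-\bar\delta}$. By (5) and (23), the $k$th coefficients and remainder constant of $h_p$ are at most $C(k!)^s$. Those of the last factor are at most $C^{k+1}$. Multiplying the two expansions gives bounds $C^{k+1}(k!)^s$, uniformly in $n$. All added terms lie at the same positions and have orders in $\{\bar\delta+1,\bar\delta+2,\dots\}$, so the leading coefficients are unchanged. Thus $f_G^*$ satisfies Assumption 3.2 with the given singularities and a fixed $A$. Its second moment is also bounded.

**Step 3: the two error distributions are close.** Let $\phi$ be the standard Normal density and $\mathrm{He}_l$ the Hermite polynomials, so that $\mathrm{He}_l\phi$ has Fourier transform $(it)^le^{-t^2/2}$. The difference between the densities $f_G*N(\alpha,1+\Delta)$ and $f_G^**\phi$ is $\nu*g_{\bar\delta}$, where

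$$\nu=\phi\sum_{l\ge(N-1)K}\frac{m_l-\mu_l}{l!}\,\mathrm{He}_l.$$

By the choice of origin, $f_G^**\phi\ge c\,g_{\bar\delta}*\phi$. Also, $|\mu_l|\le rC^{K+l}$ by (23). The Cauchy–Schwarz inequality, Hermite orthogonality and (22) bound the chi-squared divergence by

$$C\int\frac{(\nu*g_{\bar\delta})^2}{\phi*g_{\bar\delta}}\le C\int\frac{\nu^2}{\phi}=C\sum_{l\ge(N-1)K}\frac{(m_l-\mu_l)^2}{l!}\le\frac{C^Kr^2}{((N-1)K)!}+C\,2^{-1/r}.$$

The right side is $n^{-(N+1-2s)\lambda+o(1)}=o(1/n)$.

**Step 4: combining the groups.** Return each group to its original coordinates and mix the groups with fixed positive weights $\pi_G$. Choose the weights so that one Gamma component of smallest order has total weight above $1/2$. The densities below then satisfy (1), with $\delta=\min_j\delta_j$.

For the variance, take $\alpha=0$ and $\Delta=\min_Gr_G$ in every group. Compare the density $\sum\pi_Gf_G$ and variance $1+\Delta$ with the density $\sum\pi_Gf_G^*$ and variance 1.

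For a position or for the density, take $\Delta=0$ and alter just one group $G$, with $\alpha=r=r_G$. Use $f_G(\cdot-r)$ under one hypothesis and $f_G^*$ under the other. The positions in $G$ differ by $r$, and the characteristic functions differ in modulus by

$$\pi_G|1-it|^{-\bar\delta}\,\big|\psi(t)(e^{irt}-1)-h_p(t)\big|.$$

By (23), $|h_p|\le rb_n$ for some $b_n$ with $1\le b_n=n^{o(1)}$. For $8b_n\le t\le2/r$ we have $|e^{irt}-1|\ge rt/2$, so (21) bounds the display below by $c\,rt^{1-\delta_G}$. The squared $L_2$ distance between the densities is therefore at least $n^{-o(1)}r^{\min\{2,\,2\delta_G-1\}}$. For the density bound, choose the group that attains $\Gamma$.

In each case, convexity shows that the chi-squared divergence between the two error distributions is $o(1/n)$. With the same $\beta$ and the same distribution of regressors, the total variation distance between the two sample distributions tends to zero. Every estimator must then err by at least half the separation with probability at least $1/2-o(1)$ under one hypothesis. Taking each $\lambda$ close enough to $1/(N+1-2s)$ gives the three stated bounds.

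**Bounded support.** Take $f_G$ to be a step density on the hull, with distinct positive heights between successive positions. Place the origin at the midpoint of the hull, let $\psi$ be the characteristic function of $f_G$, and omit every Gamma convolution.

The bounds (22) and (23) are unchanged, so $f_G^*=f_G+p$ satisfies the conditions of $\Theta^b(s,A)$. It is bounded below on an interval symmetric about zero, which gives $f_G^**\phi\ge c\phi$. Step 3 therefore applies, and the variance and positions are separated as before. Finally, $f_G(\cdot-r)$ vanishes on an interval of length $r$ on which $f_G^*\ge c$. The squared $L_2$ distance is thus at least $c^2r$, as required when all orders equal one. ∎

### Proof of Corollary 4.1

Enumerate the rational pairs $(s_k,\zeta_k)$ in $[0,1/2)\times(0,\infty)$. Choose integers $A_n\to\infty$ so slowly that, for all large $n$, we have $n\ge n_0(s_k,A_n,\zeta_k)$ for every $k\le A_n$. Among these $k$, select the smallest $s_k$ for which the estimator based on $\Theta(s_k,A_n)$ fits, and report that estimator. If none fits, report any fixed parameter value.

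Suppose that $\theta\in\Theta(s,A)$, and fix $k$ with $s_k\ge s$. For large $n$, on the event (20), the selected value is at most $s_k$. Both $\theta$ and the reported estimate then lie in $\Theta(s_k,A_n)$, so Lemma 3.3 applies with $(s_k,\zeta_k)$. Since $\gamma$ is continuous in $s$, it suffices to take $s_k-s$ and $\zeta_k$ small. ∎

### Proof of Corollary 4.2

Work on the event (20). Both $h_\theta$ and $h_{\hat\theta}$ are bounded by $e^{-t^2/(2A)}$. Fourier inversion therefore shows that the true and fitted densities of $\varepsilon$, and their first derivatives, are bounded and differ uniformly by $O(L^2\epsilon_n)$. Part (a) follows from Theorem 3.1 and Tweedie's formula (see Efron, 2011),

$$E[u\mid\varepsilon=z]=z+\sigma^2f_\varepsilon'(z)/f_\varepsilon(z).$$

For part (b), the true parameter fits on (20). By Lemma 3.3, every null parameter that fits has a density within squared distance $n^{-\Gamma+\zeta}$ of $f_u$. ∎

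### Proof of Proposition 4.1

We adapt the proof of Lemma 3.3. We first show that $\Delta\to0$ uniformly over the pairs considered there. Suppose not. The moment bound gives tightness, so a diagonal argument yields limiting parameters that satisfy Assumptions 3.2 and 3.3, with $h_u=e^{-\Delta t^2/2}\tilde h_u$ for some $\Delta>0$. This is impossible, because by (3) the function $t^{\min_j\delta_j}h_u(t)$ is a nonzero trigonometric sum plus $o(1)$.

Now take $T=\sqrt{L/(8A)}$ and $M=\lceil bL\rceil$, with $b>0$ small enough for (9) to hold. The error in (8) is at most $n^{-1/4+o(1)}$. The $M$-term remainder is at most $(Cb)^{M/2}/t$ for $t\ge T$.

For the Laurent truncation in Step 1, use the radius $R=\min\{M,\sqrt{M/\Delta}\}$. The functions are bounded by $C^M$ there, and $T/R\to0$, so the truncation error is again at most $1/n$.

The two applications of Lemma 3.1 multiply these errors by $C^M$, with $C$ independent of $b$. For small enough $b$, (8), (12) and (13) therefore hold with some $\kappa=\kappa(A)\in(0,1/4)$. Steps 2–4 apply with this $\kappa$ and with $s=\omega=1/2$, and they give $r_G=n^{-\kappa/|G|}$. Together with (20), this proves the proposition with $c(A)=\kappa/(2A)$. ∎
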